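# Kernel DWD in Subquadratic Time: A High-Dimensional Fast Gauss Transform and Bayes Risk Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zou (2015) gave an efficient algorithm for kernel distance weighted discrimination (DWD) and proved Bayes risk consistency, with an estimation error of order $1/(n\lambda)$. Their algorithm, like the usual solvers for the support vector machine (SVM), works with an $n\times n$ kernel matrix. We show that the quadratic cost is unnecessary for the Gaussian kernel. For every data set in $\mathbb R^p$ and every bandwidth, the objective of the generalized DWD or the SVM can be minimized to expected accuracy $6/(n\lambda)$ in $\tilde O(pn^{1.814})$ operations. The risk bound of Wang and Zou is attained, up to the constant in its estimation term, in $\tilde O(pn^{1.686})$ operations. For DWD with $\lambda=n^{-1/2}$ the cost falls to $\tilde O(pn^{1.343})$. We assume nothing about eigenvalue decay, sparsity or the radius of the data. The main tool is a new fast Gauss transform. It evaluates an $n$-term kernel expansion $f$ at $n$ points, with root mean square error $\eta\|f\|$, in $\tilde O(pn\eta^{-1.372})$ operations, whereas random features need $n\eta^{-2}$. The transform interleaves Nyström approximation and random Fourier features along the coordinates. Their variance reductions multiply, and fast matrix multiplication keeps their costs from multiplying.

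## 1 Introduction

Margin-based classifiers with the Gaussian kernel are among the most accurate general-purpose classifiers. Two examples are the SVM and the DWD of Marron et al. (2007). Their main weakness is cost: $n$ observations produce a kernel matrix with $n^2$ entries.

Wang and Zou (2015) studied both the computation and the theory of kernel DWD. They replaced second-order-cone programming by a majorization-minimization (MM) iteration, which inverts one matrix of order $n$. They also proved Bayes risk consistency when $\lambda\to0$ and $n\lambda\to\infty$, by bounding the estimation error by $1/(n\lambda)$. The second result says how accurate the computation has to be, since an optimization error of order $1/(n\lambda)$ is no larger than the statistical error already in the bound. This raises a basic question. *Can a Gaussian kernel machine be trained to its statistical precision in substantially less time than it takes to write down the kernel matrix?*

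There are two reasons to expect a negative answer. First, several lower bounds are known. Under the strong exponential time hypothesis, solving the Gaussian kernel SVM to very high precision takes $n^{2-o(1)}$ time (Backurs et al., 2017). There are also unconditional bounds for algorithms that only query kernel entries (Cesa-Bianchi et al., 2015; Fernández et al., 2019). Second, the known fast methods need something from the problem, such as low dimension, small radius, decaying eigenvalues or a nearly sparse kernel matrix. Without such an assumption, the guarantees for stochastic gradient descent, random features and the Nyström method all cost $n^2$ for the SVM.

We show that the answer is nevertheless yes. Table 1 summarizes the results. All the new bounds are linear in the dimension $p$, and all the training bounds are subquadratic for $p\le n^{0.18}$. To our knowledge, no assumption-free subquadratic bound was known for the SVM at this precision, even for $p=\log^2n$.

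**Table 1.** *Worst-case cost with the Gaussian kernel, omitting logarithms and a factor of at most $p$.*

| Task | Earlier methods | This paper |
|---|---|---|
| Evaluate $f$ at $n$ points with error $\eta\Vert f\Vert$ | $n\eta^{-2}$ | $n\eta^{-1.372}$ |
| Compute $\mathbf Ka$ with Euclidean error $\Vert a\Vert_2$ | $n^2$ | $n^{1.814}$ |
| Minimize the SVM objective to within $O(1/(n\lambda))$ | $n^2$ | $n^{1.814}$ |
| Estimation error $O(1/(n\lambda))$ for any $\lambda$, SVM or DWD | $n^2$ | $n^{1.686}$ |
| The same for a smooth loss and $\lambda=n^{-1/2}$ | $n^{1.5}$ | $n^{1.343}$ |
| Solve $(\mathbf K+I)a=v$ to constant relative error | $n^2$ | $n^{1.686}$ |

The idea is as follows. A Nyström approximation with $k$ landmarks leaves a residual of mean square about $1/k$, and an average of $k$ random Fourier features has variance about $1/k$. The Gaussian kernel is a product over coordinates. This lets us arrange that every random feature error is multiplied by a Nyström residual, so the variance becomes $1/k^2$. The resulting estimator is built from entrywise products of two matrices of rank $O(k)$. Such a product can be applied to a vector in $O(nk^{1.372})$ operations instead of $nk^2$.

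Section 2 reviews the classifiers and earlier algorithms. Section 3 develops the transform. Section 4 applies it to training and establishes the learning theory. All proofs are in the appendix.

## 2 Review of Kernel DWD and Its Computation

### 2.1 Kernel DWD and the SVM

After rescaling the inputs, the Gaussian kernel of any bandwidth is
$$K(x,x')=\exp(-\|x-x'\|_2^2),\qquad x,x'\in\mathbb R^p .$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$. For a distribution $\rho$ on $\mathbb R^p$, write $\|\cdot\|_\rho$ for the $L^2(\rho)$ norm.

For $0<q<\infty$, the generalized DWD loss is
$$V_q(u)=\begin{cases}1-u,&u\le q/(q+1),\\[2pt] \dfrac{q^q}{(q+1)^{q+1}}\,u^{-q},&u>q/(q+1).\end{cases}$$
It is convex. Its derivative lies in $[-1,0]$ and is Lipschitz with constant $M=(q+1)^2/q$ (Wang and Zou, 2015, Lemma 2). We include the SVM as the case $q=\infty$, with $V_\infty(u)=(1-u)_+$, $V_\infty'(u)=-I(u\le1)$ and $M=\infty$.

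For a distribution $P$ of $(X,Y)\in\mathbb R^p\times\{-1,1\}$ and $0<\lambda\le1$, put
$$L(f)=E_PV_q(Yf(X)),\qquad F(f)=L(f)+\lambda\|f\|^2,\qquad f_\lambda=\arg\min_{f\in\mathcal H}F(f).\tag{2.1}$$
When $P$ is the empirical distribution of the training data, $f_\lambda$ is the kernel DWD or the kernel SVM. As in the theory of Wang and Zou, there is no separate intercept.

When $P$ is the population, their leave-one-out argument shows that the exact DWD fit $\hat f$, with one observation omitted, satisfies
$$E\,L(\hat f)\le\inf_{f\in\mathcal H}\{L(f)+\lambda\|f\|^2\}+\frac1{n\lambda}.\tag{2.2}$$
Let $\mathcal R(f)$ be the misclassification error of $\operatorname{sign}f$. Let $\mathcal R^*$ and $L^*$ be the infima of $\mathcal R$ and $L$ over measurable functions. Then every $f$ satisfies
$$\mathcal R(f)-\mathcal R^*\le(1+1/q)\{L(f)-L^*\}.\tag{2.3}$$
See the proof of Lemma 4 in Wang and Zou (2015), and Zhang (2004) for $q=\infty$.

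### 2.2 Computation

*General kernel methods.* Kernelized stochastic gradient descent reaches accuracy $1/(n\lambda)$ in about $n$ steps, which need about $n^2$ kernel evaluations (Shalev-Shwartz et al., 2011). The Nyström method (Williams and Seeger, 2001) costs at least $n$ times the number of landmarks. For least squares, about $\sqrt n$ landmarks give the rate $n^{-1/2}$ at cost $n^{3/2}$ (Rudi et al., 2017). For a general Lipschitz loss, the guarantee needs about $n$ landmarks unless the eigenvalues decay (Della Vecchia et al., 2020).

*Random features.* Random Fourier features (Rahimi and Recht, 2007) need about $\eta^{-2}$ frequencies for error $\eta$. Recent work computes Gaussian features in time nearly linear in their number plus the dimension (Mahabadi et al., 2026), which leaves this rate unchanged.

*Fast summation.* The classical fast Gauss transform (Greengard and Strain, 1991) has a cost exponential in $p$. Sketches of the Taylor series (Ahle et al., 2020) pay for the statistical dimension, which can be of order $n$. Hashing gives subquadratic products $\mathbf Ka$ for nonnegative $a$ (Charikar and Siminelakis, 2017; Backurs et al., 2021), but the coefficients of a classifier have both signs. The closest result for signed vectors that we know is that of Indyk et al. (2025). They obtain error $\varepsilon\|a\|_2$ in time about $n^{1.89}$, provided that the entries of $\mathbf K$ sum to $O(n)$.

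**Remark 1.** We count operations on real numbers. Arithmetic, comparisons, rounding, elementary functions, and uniform or normal draws have unit cost. A draw from $P$ or $\rho$ costs $O(p)$. We fix $\omega\in(2,3)$ such that two $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. A positive definite matrix can then be inverted at the same cost (Strassen, 1969). Numerical exponents use $\omega=2.372$, which is admissible (Alman et al., 2025). The notation $\tilde O$ hides powers of logarithms of the displayed parameters, of the sample size and of the accuracy parameters. It hides no dependence on the data or the bandwidth.

## 3 A Fast Gauss Transform in High Dimensions

Throughout this section, $\rho$ is any distribution on $\mathbb R^p$ from which we can sample, $k$ is a positive integer, and
$$f=\sum_{i=1}^na_iK(\cdot,x_i)\tag{3.1}$$
is a fixed expansion. The centers $x_i$ are arbitrary and need not be related to $\rho$.

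### 3.1 A decomposition of the Gaussian kernel

Let $B$ be a continuous positive semidefinite kernel with $B(x,x)\le1$. Draw landmarks $\xi_1,\dots,\xi_k$ independently from $\rho$. Put $u(x)=(B(x,\xi_l))_{l\le k}$ and $\mathbf B=(B(\xi_l,\xi_{l'}))_{l,l'\le k}$. The *Nyström split* of $B$ is
$$A(x,x')=u(x)^T(I+\mathbf B)^{-1}u(x'),\qquad R=B-A.\tag{3.2}$$

**Lemma 1.** *The kernels $A$ and $R$ are positive semidefinite. For fixed coefficients $c_i$ and points $x_i$,*
$$E\Big\|\sum_ic_iR(\cdot,x_i)\Big\|_\rho^2\le\frac4k\,E\sum_{i,i'}c_ic_{i'}R(x_i,x_{i'}).$$

We apply the split once for each coordinate. Write $x^{(j)}$ for the $j$th coordinate of $x$, and set
$$G_j(x,x')=e^{-(x^{(j)}-x'^{(j)})^2},\qquad K_j=\prod_{l>j}G_l .$$
Thus $K_0=K$ and $K_p=1$. All products of kernels are pointwise.

Start from $A_0=1$. For $j=1,\dots,p$, let $B_j=A_{j-1}G_j$, and let $B_j=A_j+R_j$ be its Nyström split with fresh landmarks $\xi_{j1},\dots,\xi_{jk}$. By Lemma 1 and the Schur product theorem, all these kernels are positive semidefinite with diagonal at most one. Since $A_{j-1}K_{j-1}=B_jK_j=A_jK_j+R_jK_j$, we obtain the exact identity
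$$K=A_p+\sum_{j=1}^pR_jK_j .\tag{3.3}$$

Each remaining Gaussian factor $K_j$ is now multiplied by a residual, and we replace it by random features. Draw independent vectors $g_{j1},\dots,g_{jk}$ whose first $j$ coordinates are zero and whose other coordinates are independent $N(0,2)$. Define
$$Z_j(x,x')=\frac1k\sum_{l=1}^k\cos\big(g_{jl}^T(x-x')\big),\qquad \tilde K=A_p+\sum_{j=1}^pR_jZ_j .\tag{3.4}$$

**Lemma 2.** *The function $\tilde f=\sum_ia_i\tilde K(\cdot,x_i)$ is unbiased for $f$, and*
$$E\|\tilde f-f\|_\rho^2\le\frac4{k^2}\|f\|^2 .$$

The bound has no factor of $p$. The errors of the $p$ stages are charged to different terms of (3.3), and the quadratic forms of those terms add up to at most $\|f\|^2$.

### 3.2 Derivation of the algorithm

Each term of (3.4) can be written as $R_jZ_j=G_jA_{j-1}Z_j-A_jZ_j$. The kernels $A_{j-1}$ and $A_j$ have rank at most $k$, and $Z_j$ has rank at most $2k$. Listing the features of their product would cost $k^2$ operations per point. The next lemma avoids this. Here $\circ$ is the entrywise product.

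**Lemma 3.** *Let $U,V,\Phi,\Psi$ be matrices of compatible sizes, with at most $N$ rows and at most $2k$ columns. Then $[(UV^T)\circ(\Phi\Psi^T)]a$ can be computed in $O(Nk^{\omega-1})$ operations. This holds for every $N\ge1$.*

The extra factor $G_j$ may have large rank, because the data may have any diameter. However, it depends on one coordinate only, so it has a sparse expansion.

**Lemma 4.** *For an integer $m\ge1$, let $h=m^{-1/2}$ and*
$$\psi_c(u)=\big(2h/\sqrt\pi\big)^{1/2}e^{-2(u-ch)^2}\,I(|u-ch|\le\sqrt m),\qquad c\in\mathbb Z .$$
*For each $u$, at most $2m+1$ of these numbers are nonzero. There is an absolute constant $C_0$ such that*
$$\Big|\sum_c\psi_c(u)\psi_c(v)-e^{-(u-v)^2}\Big|\le C_0e^{-2m}\qquad\text{for all }u,v\in\mathbb R.$$

Put $\hat G_j(x,x')=\sum_c\psi_c(x^{(j)})\psi_c(x'^{(j)})$. Algorithm 1 evaluates the function
$$\hat f=\sum_ia_i\hat K(\cdot,x_i),\qquad\hat K=A_p+\sum_{j=1}^p(\hat G_jA_{j-1}-A_j)Z_j .\tag{3.5}$$

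> **Algorithm 1. Fast Gauss transform**
>
> *Input:* the expansion (3.1), at most $n$ target points, an integer $k$ and a tolerance $\delta$.
>
> 1. Take the smallest $m\ge1$ with $pC_0e^{-2m}\le\delta$. Draw the landmarks and the frequencies.
> 2. For $j=1,\dots,p$:
>    - Compute low-rank factors of $A_j$ and $Z_j$ at the centers, targets and landmarks.
>    - For each $c$, take the centers and targets with $\psi_c(x^{(j)})\ne0$. Use Lemma 3 to add the contribution of the $c$th term of $\hat G_jA_{j-1}Z_j$.
>    - Use Lemma 3 to subtract the contribution of $A_jZ_j$.
> 3. Add the contribution of $A_p$.

We use Algorithm 1 when $p<k$ and $n>pk$. In the other cases, exact summation or ordinary random features already meet the bounds below.

### 3.3 Performance of the algorithm

**Theorem 1.** *For every $\rho$, every expansion (3.1), every $k\ge1$ and every $\delta\in(0,1]$, there is a random function $\hat f$ with the following properties.*

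1. *$\big(E\|\hat f-f\|_\rho^2\big)^{1/2}\le\dfrac2k\|f\|+\delta\|a\|_1$.*
2. *Constructing $\hat f$ and evaluating it at any $n$ points takes $\tilde O(pnk^{\omega-1})$ operations.*
3. *The function $\hat f$ does not depend on the evaluation points. It uses no draws from $\rho$ if $n\le pk$, and at most $pk$ draws otherwise.*

The term with $\delta$ is harmless, because the cost is logarithmic in $1/\delta$. Error $\eta\|f\|$ therefore costs about $p\eta^{-(\omega-1)}$ operations per point. Using a subsample as a control variate gives a second form of the bound. Put
$$\gamma=\frac{2(\omega-1)}{\omega+1},$$
which is less than $0.814$ for $\omega=2.372$.

**Corollary 1.** *For every $\theta\in(0,1]$, there is a random function $\hat f$, not depending on the evaluation points, such that $E\|\hat f-f\|_\rho^2\le\theta^2\|a\|_1^2$. It can be constructed and evaluated at $n$ points in $\tilde O(pn\theta^{-\gamma})$ operations.*

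*In particular, let $\mathbf K$ be the Gaussian kernel matrix of any $n$ points, let $a\in\mathbb R^n$ and let $\varepsilon\in(0,1]$. A vector $\hat u$ with $E\|\hat u-\mathbf Ka\|_2^2\le\varepsilon^2\|a\|_2^2$ can be computed in $\tilde O(pn^{1+\gamma}\varepsilon^{-\gamma})$ operations.*

The second statement removes the sparsity assumption of Indyk et al. (2025) and also lowers their exponent.

**Remark 2.** Several ingredients are borrowed. Sweeping through the coordinates and truncating the rank is familiar from tensor trains (Oseledets, 2011), where the discarded parts are dropped. Here they are kept and estimated without bias. The proof of Lemma 1 uses an exchangeability argument of the kind in Mourtada and Rosasco (2022). Lemma 3 is the device behind fast multipoint evaluation of bivariate polynomials (Nüsken and Ziegler, 2004), and Valiant (2015) used fast matrix multiplication to find correlated pairs in subquadratic time. The new step is the estimator (3.4), whose variance is of order $k^{-2}$ for every distribution.

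## 4 Subquadratic Training and Bayes Risk Consistency

### 4.1 Training kernel DWD and the SVM

A fast matrix-vector product is not enough by itself, since batch methods may need polynomially many iterations. We instead simulate one pass of stochastic gradient descent. Its steps are sequential, while the transform is fast only on batches. We reconcile the two with the binary blocking of Bentley and Saxe (1980). As soon as a block of coefficients is known, its contribution to the next block of margins is computed in one call.

Below, $\rho$ is the marginal distribution of $X$ under $P$.

> **Algorithm 2. Kernel DWD and SVM**
>
> 1. Draw $(x_t,y_t)$, $t=1,\dots,T$, independently from $P$. Set $w_1=\dots=w_T=0$.
> 2. For $t=1,\dots,T$:
>    - Set $\hat u_t=y_tw_t/\{\lambda t(t-1)\}$, with $\hat u_1=0$. Set $c_t=-t\,y_tV_q'(\hat u_t)$.
>    - Let $b$ be the largest power of two dividing $t$, and let $\varphi_t=\sum_{t-b<s\le t}c_sK(\cdot,x_s)$.
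>    - Approximate $\varphi_t$ by $\hat\varphi_t$, using Theorem 1 or Corollary 1 with $n=b$ and fresh randomness.
>    - Add $\hat\varphi_t(x_s)$ to $w_s$ for $t<s\le\min(t+b,T)$.
> 3. Return $\bar f=\frac2{T(T+1)}\sum_{t=1}^Ttf_t$, where $f_1=0$ and $f_t=\frac1{\lambda t(t-1)}\sum_{s<t}c_sK(\cdot,x_s)$.

The output is an ordinary expansion in the exact Gaussian kernel, with at most $T$ terms. The approximations are used only to choose its coefficients.

**Theorem 2.** *Let $P$ be any distribution, $q\in(0,\infty]$, $\lambda\in(0,1]$ and $T_0=\min(T,M/\lambda)$.*

1. *Run Algorithm 2 with Corollary 1 and $\theta=(TT_0)^{-1/2}$. It takes $\tilde O\big(pT(TT_0)^{\gamma/2}\big)$ operations, and*
$$E\,F(\bar f)-F(f_\lambda)\le\frac6{\lambda T}.$$
2. *Let $\kappa\in(0,1]$ and $J=1+\lfloor\log_2T\rfloor$. Run Algorithm 2 with Theorem 1, $k=\lceil10J\sqrt{T_0/\kappa}\rceil$ and $\delta=1/(k\sqrt T)$. It takes $\tilde O\big(pT(T_0/\kappa)^{(\omega-1)/2}\big)$ operations and at most $2T$ draws from $P$, and*
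$$E\,F(\bar f)-F(f_\lambda)\le\frac{10}{\lambda T}+\frac\kappa2\,\lambda\|f_\lambda\|^2 .$$

Take $P$ to be the empirical distribution and $T=n$. Part 1 then solves the training problem to accuracy $6/(n\lambda)$ in $\tilde O(pn^{1.814})$ operations, uniformly in $q$ and $\lambda$. For fixed $\kappa$, part 2 gives $E\,F(\bar f)\le(1+\kappa)\min F+10/(n\lambda)$ in $\tilde O(pn^{1.686})$ operations.

**Remark 3.** Theorem 2 is consistent with the known lower bounds. The hardness result of Backurs et al. (2017) concerns superpolynomially small errors. Cesa-Bianchi et al. (2015) show that about $\lambda^{-2}$ entries of a general kernel matrix are needed to bring the SVM optimization error below a constant. Part 2 does this in $\tilde O(p\lambda^{-1.686})$ operations. This is possible because the algorithm reads the coordinates of the inputs, and not only kernel entries.

### 4.2 Kernel learning theory

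For statistical purposes the cheaper version suffices, because the penalty absorbs its extra error.

**Theorem 3.** *Given $n\ge2$ independent observations from any $P$, use them as the draws in Theorem 2(2), with $T=\lfloor n/2\rfloor$ and $\kappa=1/2$. The algorithm takes*
$$\tilde O\big(pn\min(n,M/\lambda)^{(\omega-1)/2}\big)$$
*operations, and*
$$E\,L(\bar f)\le\inf_{f\in\mathcal H}\{L(f)+\lambda\|f\|^2\}+\frac{60}{n\lambda}.\tag{4.1}$$
*If $X$ has compact support, $\lambda_n\to0$ and $n\lambda_n\to\infty$, then $E\,\mathcal R(\bar f)\to\mathcal R^*$.*

Inequality (4.1) is (2.2) with a larger constant in the last term. Every rate derived from (2.2) is therefore preserved, for any choice of bandwidth.

For example, $\lambda=n^{-1/2}$ gives $E\,L(\bar f)\le L(f)+(\|f\|^2+60)/\sqrt n$ for all $f\in\mathcal H$. The cost is
$$\tilde O\big(pn^{(\omega+1)/2}\big)\ \text{ for the SVM},\qquad\tilde O\big(pn^{(\omega+3)/4}\big)\ \text{ for DWD with fixed }q .$$
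The DWD bound is smaller because of the quadratic majorization that drives the MM algorithm. An error $e$ in a margin costs at most $Me^2/2$ for DWD, but it can cost $|e|$ for the SVM.

### 4.3 The linear system in the MM step

Without the intercept, each MM update of Wang and Zou solves a system with matrix $H=\mathbf K+\mu I$, where $\mu=2n\lambda/M$. Their consistency condition says that $\mu\to\infty$. The same system defines kernel ridge regression and the posterior mean of a Gaussian process. Write $\|a\|_H^2=a^THa$.

**Theorem 4.** *Let $\mathbf K$ be the Gaussian kernel matrix of any $n$ points in $\mathbb R^p$. Let $1\le\mu\le n$, $\kappa\in(0,1]$, $v\in\mathbb R^n$ and $a^*=H^{-1}v$. A vector $\hat a$ with*
$$E\|\hat a-a^*\|_H^2\le\kappa^2\|a^*\|_H^2$$
*can be computed in $\tilde O\big(pn\{n/(\mu\kappa^2)\}^{(\omega-1)/2}\big)$ operations.*

For fixed $\mu$ and $\kappa$ this is $\tilde O(pn^{1.686})$, even when the effective dimension of $\mathbf K$ is proportional to $n$.

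## 5 Discussion

We have shown that Gaussian kernel DWD and the Gaussian kernel SVM can be trained to statistical precision in time subquadratic in $n$ and linear in $p$, on all data sets. The proof of Theorem 2 uses only that the loss is convex, with a derivative in $[-1,0]$ that is $M$-Lipschitz for some $M\in[1,\infty]$. It therefore covers kernel logistic regression as well.

The results also extend to scale mixtures $\int\exp(-\sigma\|x-x'\|_2^2)\,d\nu(\sigma)$, where $\nu$ is a fixed probability measure with $\int(\sigma^c+\sigma^{-c})\,d\nu<\infty$ for some $c>0$. These include the Laplace, Matérn and rational quadratic kernels. For a finite mixture with weights $\nu_l$ and kernel matrices $\mathbf K_l$, apply Theorem 1 to each component, using the same draws. The error bound survives because $\sum_l\nu_l(a^T\mathbf K_la)^{1/2}\le(\sum_l\nu_la^T\mathbf K_la)^{1/2}$.

A general mixture reduces to a finite one. All but $\delta^2$ of the mass of $\nu$ lies in $O(\log(1/\delta))$ dyadic intervals. On each interval, $\sigma\mapsto e^{-\sigma r}$ is within $3^{-d}$ of its degree-$d$ Taylor polynomial at the midpoint, uniformly in $r\ge0$. Gauss quadrature on each interval thus gives a positive mixture of $O(\log^2(1/\delta))$ Gaussians with uniform error $O(\delta^2)$. This adds $O(\delta)\|a\|_1$ to the error in Theorem 1.

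The results have limitations. They are operation counts in exact arithmetic, and the guarantees hold in expectation. We have not implemented the algorithms and make no claim about practical speed. The gain relies on $\omega<3$, although Strassen's algorithm is already enough and gives the exponent $1.904$ in Theorem 3. We do not know whether the exponents are optimal, or whether a subquadratic algorithm exists without fast matrix multiplication.

## Appendix: technical proofs

### Proof of Lemma 1

Write $B(x,x')=\langle b(x),b(x')\rangle$ for a feature map $b$ into a Hilbert space, with $\|b(x)\|\le1$. Define the operator $S$ by $Sv=(\langle b(\xi_l),v\rangle)_{l\le k}$, so that $\mathbf B=SS^*$. Put
$$W=(I+S^*S)^{-1}=I-S^*(I+SS^*)^{-1}S .$$
Then $R(x,x')=\langle b(x),Wb(x')\rangle$ and $A(x,x')=\langle b(x),(I-W)b(x')\rangle$. Both are positive semidefinite because $0\preceq W\preceq I$.

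Let $v=\sum_ic_ib(x_i)$. Draw one more point $\xi_{k+1}$ from $\rho$, write $b_l=b(\xi_l)$, and put $W_+=(I+\sum_{l\le k+1}b_l\otimes b_l)^{-1}$. The Sherman–Morrison formula gives
$$Wb_{k+1}=(1+\langle b_{k+1},Wb_{k+1}\rangle)\,W_+b_{k+1},$$
and the scalar factor lies in $[1,2]$. The operator $W_+$ is a symmetric function of the $k+1$ points. Hence
$$E\langle v,Wb_{k+1}\rangle^2\le4E\langle W_+v,b_{k+1}\rangle^2=\frac4{k+1}E\sum_{l\le k+1}\langle W_+v,b_l\rangle^2 .$$
The last sum equals $\langle W_+v,(W_+^{-1}-I)W_+v\rangle$. This is at most $\langle v,W_+v\rangle\le\langle v,Wv\rangle$. Finally, $\langle v,Wb(x)\rangle=\sum_ic_iR(x,x_i)$ and $\langle v,Wv\rangle=\sum_{i,i'}c_ic_{i'}R(x_i,x_{i'})$. ∎

### Proof of Lemma 2

Condition on all the landmarks. We have $E\cos(g_{jl}^T(x-x'))=K_j(x,x')$, so (3.3) shows that $\tilde f(x)$ has conditional mean $f(x)$. Define
$$\zeta_j(x)=\sum_ia_iR_j(x,x_i)\cos\big(g_{j1}^T(x-x_i)\big).$$
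The frequencies are independent, so the conditional variances add. Bounding each variance by a second moment and integrating gives
$$E\|\tilde f-f\|_\rho^2\le\frac1k\sum_{j=1}^pE\|\zeta_j\|_\rho^2 .\tag{A.1}$$

Fix $j$, and let $c_i=a_i\cos(g_{j1}^Tx_i)$ and $s_i=a_i\sin(g_{j1}^Tx_i)$. The addition formula and the Cauchy–Schwarz inequality give
$$\zeta_j(x)^2\le\Big(\sum_ic_iR_j(x,x_i)\Big)^2+\Big(\sum_is_iR_j(x,x_i)\Big)^2 .$$
Now condition on $g_{j1}$ and on the landmarks of the stages before $j$. This fixes $B_j$, $c_i$ and $s_i$, so Lemma 1 applies to both sums. Since $c_ic_{i'}+s_is_{i'}=a_ia_{i'}\cos(g_{j1}^T(x_i-x_{i'}))$, and $g_{j1}$ is independent of $R_j$,
$$E\|\zeta_j\|_\rho^2\le\frac4k\,E\sum_{i,i'}a_ia_{i'}(R_jK_j)(x_i,x_{i'}).$$
Sum over $j$. By (3.3), $\sum_jR_jK_j=K-A_p$, and $A_p$ is positive semidefinite. The sum is therefore at most $(4/k)\|f\|^2$. Substituting in (A.1) completes the proof. ∎

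### Proof of Lemma 3

Suppose $N\ge k$. The $i$th entry of the desired vector is the inner product of the $i$th rows of $U\{V^T\operatorname{diag}(a)\Psi\}$ and $\Phi$. Each of the two matrix products splits into $O(N/k)$ products of $k\times k$ blocks. The cost is $O(Nk^{\omega-1})$.

Suppose $N<k$. Form $UV^T$ and $\Phi\Psi^T$ explicitly, using $O(k/N)$ products of $N\times N$ blocks. The cost is $O(kN^{\omega-1})$, which is $O(Nk^{\omega-1})$ because $\omega>2$. ∎

### Proof of Lemma 4

An interval of length $2\sqrt m$ contains at most $2m+1$ multiples of $h$.

Put $w=(u+v)/2$. Then $2(u-ch)^2+2(v-ch)^2=(u-v)^2+4(ch-w)^2$. Without the indicators, Poisson summation shows that the sum equals
$$e^{-(u-v)^2}\,\frac{2h}{\sqrt\pi}\sum_ce^{-4(ch-w)^2}=e^{-(u-v)^2}\sum_{l\in\mathbb Z}e^{-\pi^2l^2m/4}\cos(2\pi lw/h).$$
The terms with $l\ne0$ contribute $O(e^{-2m})$, since $\pi^2/4>2$.

Each term removed by the indicators is at most
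$$e^{-2m}\,\frac{2h}{\sqrt\pi}\big\{e^{-2(u-ch)^2}+e^{-2(v-ch)^2}\big\}.$$
These bounds sum to $O(e^{-2m})$ because $h\le1$. ∎

### Proof of Theorem 1

We consider four cases.

*Case 1: $n\le k$.* Take $\hat f=f$. Direct summation costs $O(pn^2)=O(pnk)$.

*Case 2: $n>k$ and $p\ge k$.* Draw $k^2$ independent frequencies $g_l\sim N(0,2I)$, and let
$$\hat f(x)=k^{-2}\sum_l\sum_ia_i\cos\big(g_l^T(x-x_i)\big).$$
This is unbiased, with variance at most $k^{-2}E|\sum_ia_i\exp(\sqrt{-1}\,g_1^Tx_i)|^2=\|f\|^2/k^2$. The phases form the product of a $2n\times p$ matrix and a $p\times k^2$ matrix. It splits into $O(np/k)$ products of $k\times k$ blocks, at total cost $O(pnk^{\omega-1})$. The remaining work is $O(nk^2+pk^2)=O(pnk)$.

*Case 3: $p<k<n\le pk$.* Take $\hat f=f$. With $p\times p$ blocks, all inner products between centers and targets cost $O(n^2p^{\omega-2})$. This is $O(pnk^{\omega-1})$, and the inner products determine the kernel entries.

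*Case 4: $p<k$ and $n>pk$.* Use (3.5). Since $|A_{j-1}|\le1$ and $|Z_j|\le1$, Lemma 4 gives $|\hat K-\tilde K|\le pC_0e^{-2m}\le\delta$ everywhere. Property 1 now follows from Lemma 2 and Minkowski's inequality.

It remains to count the operations in Case 4. There are at most $3n$ centers, targets and landmarks in total. Write $A_j(x,x')=u_j(x)^Tv_j(x')$, where $u_0=v_0=1$ and
$$u_j(x)=\big(G_j(x,\xi_{jl})\,u_{j-1}(x)^Tv_{j-1}(\xi_{jl})\big)_{l\le k},\qquad v_j(x)=(I+\mathbf B_j)^{-1}u_j(x).$$
The columns of $\mathbf B_j$ are the vectors $u_j(\xi_{jl})$. Passing from stage $j-1$ to stage $j$ at all the points needs one $k\times k$ inversion and two products of an $O(n)\times k$ matrix with a $k\times k$ matrix. This costs $O(nk^{\omega-1})$. The $2k$ sine and cosine features of $Z_j$ cost no more, since $p<k$.

Lemma 3 applies $A_jZ_j$ in $O(nk^{\omega-1})$ operations. For $\hat G_jA_{j-1}Z_j$, let $n_c$ be the number of centers and targets with $\psi_c(x^{(j)})\ne0$. The nonempty groups are found by sorting the $j$th coordinates, and $\sum_cn_c\le2n(2m+1)$. In each group, absorb $\psi_c$ into the factors of $A_{j-1}$ and use Lemma 3 with $N=n_c$. The total is $O(mnk^{\omega-1})$. There are $p$ stages and $m=O(\log(2p/\delta))$, which proves property 2.

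Property 3 holds by construction in all four cases. ∎

### Proof of Corollary 1

Assume $a\ne0$. Draw $s=\lceil\theta^{-\gamma}\rceil$ indices $i_1,\dots,i_s$ independently, with probabilities $|a_i|/\|a\|_1$. Put
$$f_0=\frac{\|a\|_1}s\sum_{l\le s}\operatorname{sign}(a_{i_l})K(\cdot,x_{i_l}).$$
Then $Ef_0=f$ and $E\|f-f_0\|^2\le\|a\|_1^2/s$. The difference $f-f_0$ is an expansion on the same centers, whose coefficients have $\ell_1$ norm at most $2\|a\|_1$.

Evaluate $f_0$ exactly. Approximate $f-f_0$ by Theorem 1, with $k=\lceil4\theta^{-2/(\omega+1)}\rceil$ and $\delta=\theta/4$. Since $k\sqrt s\ge4/\theta$, the root mean square error is at most
$$\Big(\frac2{k\sqrt s}+2\delta\Big)\|a\|_1\le\theta\|a\|_1 .$$
The cost is $\tilde O(pns+pnk^{\omega-1})=\tilde O(pn\theta^{-\gamma})$.

For the second statement, let $\rho$ be uniform on the $n$ points and take $\theta=\varepsilon/n$. Then $E\|\hat u-\mathbf Ka\|_2^2\le n\theta^2\|a\|_1^2\le\varepsilon^2\|a\|_2^2$. ∎

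### Proof of Theorem 2

*Cost.* Let $J=1+\lfloor\log_2T\rfloor$. Each block size $b$ occurs at most $T/b$ times, so the block sizes sum to at most $JT$. The operation counts follow from Theorem 1 and Corollary 1. The coefficients of $\bar f$ take $O(T)$ further operations by partial sums.

In part 2, a call draws landmarks only if $b>pk$. There are at most $T/(pk)$ such calls, so at most $T$ landmarks are drawn in total.

*The approximate iterates.* The binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into at most $J$ of the blocks in Algorithm 2. Let $D_t$ be the set of their right endpoints. These are exactly the calls that add to $w_t$. Thus $\hat u_t=y_t\hat f_t(x_t)$, where $\hat f_1=0$ and, for $t\ge2$,
$$f_t=\frac1{\lambda t(t-1)}\sum_{s\in D_t}\varphi_s,\qquad\hat f_t=\frac1{\lambda t(t-1)}\sum_{s\in D_t}\hat\varphi_s .\tag{A.2}$$

The function $\hat\varphi_s$ does not depend on the points at which it is evaluated. By induction, $(f_t,\hat f_t)$ is determined by the observations before time $t$ and the randomness of the calls before time $t$. It is therefore independent of $(x_t,y_t)$.

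Similarly, $\varphi_s$ is determined before the randomness of call $s$ is drawn. So the error bounds of Section 3 apply to each call, conditionally on its input. Put $\epsilon_t^2=E\|\hat f_t-f_t\|_\rho^2$.

*One step.* From the definition of $f_t$,
$$f_{t+1}=f_t-\frac{\Gamma_t}{\lambda(t+1)},\qquad\Gamma_t=2\lambda f_t+y_tV_q'(\hat u_t)K(\cdot,x_t).$$
Since $|c_s|\le s$, we have $\|f_t\|\le1/(2\lambda)$, and hence $\|\Gamma_t\|\le2$.

For real $u$ and $\hat u$, with $e=u-\hat u$,
$$V_q(u)-V_q(\hat u)-V_q'(\hat u)e\le\min\Big(|e|,\frac M2e^2\Big)\le\frac{\lambda T_0}2e^2+\frac1{2\lambda T}.$$
The last inequality is immediate if $T_0=M/\lambda$. If $T_0=T$, it is the arithmetic-geometric mean inequality. Convexity gives $V_q(v)\ge V_q(\hat u)+V_q'(\hat u)(v-\hat u)$ for all $v$. Combining the two,
$$V_q'(\hat u)(u-v)\ge V_q(u)-V_q(v)-\frac{\lambda T_0}2e^2-\frac1{2\lambda T}.$$

Apply this with $u=y_tf_t(x_t)$, $\hat u=\hat u_t$ and $v=y_tf_\lambda(x_t)$. Write $d_t=E\|f_t-f_\lambda\|^2$ and $\Delta_t=EF(f_t)-F(f_\lambda)\ge0$. Use the independence above and the identity $2\langle f_t,f_t-f_\lambda\rangle=\|f_t\|^2-\|f_\lambda\|^2+\|f_t-f_\lambda\|^2$. This gives
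$$E\langle\Gamma_t,f_t-f_\lambda\rangle\ge\Delta_t+\lambda d_t-\frac{\lambda T_0}2\epsilon_t^2-\frac1{2\lambda T}.$$

We now use the weighting of Lacoste-Julien et al. (2012). Expand $\|f_{t+1}-f_\lambda\|^2$, take expectations and multiply by $\lambda t(t+1)/2$:
$$\frac\lambda2t(t+1)d_{t+1}+t\Delta_t\le\frac\lambda2t(t-1)d_t+\frac{\lambda T_0}2\,t\epsilon_t^2+\frac t{2\lambda T}+\frac2\lambda .$$
Summing gives, for every $t\le T$,
$$\frac\lambda2t(t+1)d_{t+1}+\sum_{s\le t}s\Delta_s\le\frac{5t}{2\lambda}+\frac{\lambda T_0}2\sum_{s\le t}s\epsilon_s^2 .\tag{A.3}$$
By convexity of $F$,
$$EF(\bar f)-F(f_\lambda)\le\frac2{T(T+1)}\sum_{s\le T}s\Delta_s .\tag{A.4}$$

**Part (1).** The $\ell_1$ norms of the blocks in (A.2) sum to at most $t(t-1)/2$. Corollary 1 and Minkowski's inequality give $\epsilon_t\le\theta/(2\lambda)$. Hence $\lambda T_0\epsilon_t^2/2\le1/(8\lambda T)$. At $t=T$, the right side of (A.3) is at most $21T/(8\lambda)$. The claim follows from (A.4).

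**Part (2).** Here the errors depend on the norms of the iterates, so we bound both together. Put $r=\|f_\lambda\|$ and $Q_t=4r^2+20/(\lambda^2t)$. We prove by induction that $E\|f_t\|^2\le Q_t$. This is clear for $t=1$. Assume that it holds up to time $t\le T$.

Each block in (A.2) is a difference of two functions of the form $\lambda s(s-1)f_s$ with $s\le t$. The sequence $s(s-1)\sqrt{Q_s}$ is nondecreasing. So each block has root mean square norm at most $2\lambda t(t-1)\sqrt{Q_t}$. Theorem 1 and Minkowski's inequality give
$$\epsilon_t\le\frac{4J}k\sqrt{Q_t}+\frac\delta{2\lambda}\le\frac{5J}k\sqrt{Q_t}.$$
The same argument applies at every earlier time. By the choice of $k$, we have $\lambda T_0\epsilon_s^2/2\le\kappa\lambda Q_s/8$ for all $s\le t$. Then (A.3) becomes
$$\frac\lambda2t(t+1)d_{t+1}+\sum_{s\le t}s\Delta_s\le\frac{5t}\lambda+\frac{\kappa\lambda r^2}2\cdot\frac{t(t+1)}2 .\tag{A.5}$$
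In particular, $d_{t+1}\le10/\{\lambda^2(t+1)\}+r^2/2$. Therefore $E\|f_{t+1}\|^2\le2r^2+2d_{t+1}\le Q_{t+1}$, which closes the induction. The claim follows from (A.4) and (A.5) at $t=T$. ∎

### Proof of Theorem 3

The algorithm uses at most $2T\le n$ draws, and its cost is given by Theorem 2(2). Let $\Delta=EF(\bar f)-F(f_\lambda)$. Strong convexity gives $\lambda E\|\bar f-f_\lambda\|^2\le\Delta$, so
$$\lambda\|f_\lambda\|^2\le2\lambda E\|\bar f\|^2+2\Delta .$$
Theorem 2(2) with $\kappa=1/2$ now yields
$$\Delta\le\frac{10}{\lambda T}+\frac\lambda2E\|\bar f\|^2+\frac\Delta2 .$$
Hence
$$EL(\bar f)=F(f_\lambda)+\Delta-\lambda E\|\bar f\|^2\le F(f_\lambda)+\frac{20}{\lambda T}.$$
Since $T\ge n/3$, this proves (4.1).

If $\lambda_n\to0$ and $n\lambda_n\to\infty$, the right side of (4.1) tends to $\inf_{\mathcal H}L$. On a compact set the Gaussian kernel is universal, and for a Lipschitz loss this implies $\inf_{\mathcal H}L=L^*$ (Wang and Zou, 2015, Theorem 1; Steinwart and Christmann, 2008, Chapter 5). Inequality (2.3) completes the proof. ∎

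### Proof of Theorem 4

We simulate randomized coordinate descent (Leventhal and Lewis, 2010). Let $\rho$ be uniform on the $n$ points, $T=\lceil2n\log(2/\kappa^2)\rceil$ and $J=1+\lfloor\log_2T\rfloor$. Draw uniform indices $i_1,\dots,i_T$ independently, and start from $a^1=0$.

Let $f_t=\sum_ia_i^tK(\cdot,x_i)$. At step $t$, with $i=i_t$, add
$$\frac{v_i-\hat f_t(x_i)-\mu a_i^t}{1+\mu}$$
to the $i$th coordinate. Here $\hat f_t$ is the sum of the approximations to the at most $J$ blocks of earlier increments, scheduled as in Algorithm 2. Each block is approximated by Theorem 1, with
$$k=\big\lceil9J\sqrt{n/\mu}\,/\kappa\big\rceil,\qquad\delta=1/(k\sqrt n).$$
Within a block, we first combine the coefficients of repeated indices and pad with zeros. The total cost is $\tilde O(pTk^{\omega-1})$, as claimed. As before, $(a^t,\hat f_t)$ is independent of $i_t$.

Let $r=v-Ha^t$ and $e=\hat f_t(x_i)-f_t(x_i)$. Since $H_{ii}=1+\mu$, direct expansion gives
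$$\|a^{t+1}-a^*\|_H^2=\|a^t-a^*\|_H^2-\frac{r_i^2-e^2}{1+\mu}.$$
Moreover, $\|r\|_2^2\ge\mu\|a^t-a^*\|_H^2$. Put $\mathcal E_t=E\|a^t-a^*\|_H^2$, $\epsilon_t^2=E\|\hat f_t-f_t\|_\rho^2$ and $\chi=\mu/\{n(1+\mu)\}\ge1/(2n)$. Averaging over $i_t$,
$$\mathcal E_{t+1}\le(1-\chi)\mathcal E_t+\chi\,\frac n\mu\,\epsilon_t^2 .\tag{A.6}$$

Suppose that $\mathcal E_s\le\mathcal E_1=\|a^*\|_H^2$ for all $s\le t$. Every block used at time $t$ has coefficient vector $a^s-a^{s'}$ with $s,s'\le t$. Its root mean square $H$-norm is therefore at most $2\sqrt{\mathcal E_1}$. For any vector $a$, we have $a^T\mathbf Ka\le\|a\|_H^2$ and $\|a\|_1\le\sqrt n\|a\|_H$. So Theorem 1 gives $\epsilon_t\le(6J/k)\sqrt{\mathcal E_1}$, and hence
$$\frac n\mu\,\epsilon_t^2\le\frac{\kappa^2}2\,\mathcal E_1 .$$
By (A.6), $\mathcal E_{t+1}\le\mathcal E_1$, so these bounds hold at every step. Iterating (A.6),
$$\mathcal E_{T+1}\le\big(e^{-T/(2n)}+\kappa^2/2\big)\mathcal E_1\le\kappa^2\mathcal E_1 .$$
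Take $\hat a=a^{T+1}$. ∎
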